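# Stopping Least Angle Regression With Mallows' $C_p$: Oracle Inequalities, Efficiency And Adaptive Minimaxity

Claude

*Autonomous unpublished manuscript*

*Abstract:* Least angle regression (LAR) was proposed together with a stopping rule: Mallows' $C_p$, with one degree of freedom charged per step. The efficiency of this rule and the consistency of the estimator were raised as open questions in the discussion of the original paper. We answer both questions for Gaussian errors. For every design matrix, the $k$-th LAR fit obeys the same exponential inequality as least squares in a fixed $k$-dimensional model, although its variables are selected from the data. This yields an oracle inequality for $C_p$ with a remainder of order $\sigma^2\log p\log\log p$, where $p$ is the number of predictors. The remainder is optimal up to the iterated logarithm. Under the positive cone condition, $C_p$ is asymptotically efficient. Under the sparse Riesz condition, it adaptively attains the minimax rate $\sigma^2s\log(ep/s)$ for sparsity $s\ge\log\log p$. Counterexamples show that efficiency and consistency can both fail for general standardized designs.

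*Running title:* Mallows' $C_p$ for least angle regression

*Key words:* Least angle regression, model selection, early stopping, oracle inequality, unbiased risk estimation, sparsity.

## 1. Introduction

Many learning algorithms produce a sequence of increasingly complex fits and leave the user to decide where to stop. Least angle regression (Efron et al., 2004a) is a standard example. It adds one predictor per step and computes the whole sequence at the cost of one least squares fit. Its authors proposed to stop at the step $k$ that minimizes the residual sum of squares plus $2\sigma^2k$. This is the $C_p$ criterion of Mallows (1973). It involves no tuning constant and no resampling, but it also makes no explicit allowance for the search over $p$ predictors.

The behavior of $C_p$ is well understood for least squares fits. Shibata (1981) and Li (1987) proved that it is asymptotically efficient for a fixed nested sequence of models. Birgé and Massart (2001, 2007) showed that a search over all subsets requires a penalty of order $\sigma^2k\log(p/k)$, so that $C_p$ fails there. LAR has features of both settings, since its models are nested but depend on the data. Efron et al. (2004a) proved that $C_p$ is unbiased at each fixed step under a positive cone condition. Ishwaran (2004) and Stine (2004) questioned whether its minimizer is a good stopping point. Loubes and Massart (2004) argued heuristically that, for orthogonal designs, shrinkage supplies the missing logarithm in the form of a random penalty. They asked for rigorous oracle inequalities, and listed the consistency of the estimator and the efficiency of $C_p$ as open questions. The rejoinder (Efron et al., 2004b) also called for such a theory.

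Related results concern mainly soft thresholding and the Lasso. Donoho and Johnstone (1995) studied thresholds chosen by Stein's (1981) unbiased risk estimate, which is $C_p$ for orthogonal LAR. Their remainder is of order $n^{1/2}$ up to logarithmic factors, and they switched to a fixed threshold for sparse signals. Zou et al. (2007) derived the degrees of freedom of the Lasso at a fixed penalty level. Tibshirani and Rosset (2019) examined the optimism created by minimizing an unbiased risk estimate. Bellec and Zhang (2021) obtained oracle inequalities for choosing among Lipschitz estimators, with remainders polynomial in the number of candidates. Arguments based on Stein's formula need regularity that the LAR fit may lack when the positive cone condition fails. For LAR itself, Donoho and Tsaig (2008) studied noiseless recovery under a coherence condition, while Tibshirani et al. (2016) and Azaïs and De Castro (2022) developed tests along the path. We know of no published risk bound for LAR stopped by $C_p$ with a general design.

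We study this procedure for a deterministic design and Gaussian errors, allowing $p$ to be much larger than $n$. Our findings fall into four parts.

- For every design, $C_p$ does not substantially underestimate the loss at any step. This gives an oracle inequality with a remainder of order $\sigma^2\log p\log\log p$.
- Under the positive cone condition, the selected fit is asymptotically as good as the best step in hindsight.
- Under the sparse Riesz condition, the selected fit is adaptively rate minimax. No coherence, irrepresentable or signal strength condition is used.
- The multiplier 2 cannot be lowered, and a remainder of order $\log p$ is unavoidable. Without conditions on the design, $C_p$ can be inefficient and the entire LAR path can be inconsistent.

Section 2 defines the procedure and states the basic exponential inequality. Section 3 gives oracle inequalities for general designs. Sections 4 and 5 treat efficiency and minimax adaptation. Section 6 contains the lower bounds, and Section 7 discusses what remains open. The proofs are collected in the appendix.

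## 2. Least angle regression

### 2.1 Definition and the $C_p$ rule

We observe
$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).\tag{1}$$
The design $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$ is deterministic and has rank $q\ge1$. The mean $\mu$ need not lie in its column space. We write $|v|_1$, $|v|_2$ and $|v|_\infty$ for the usual norms, $|v|_0$ for the number of nonzero entries, and $\ell=\log(ep)$.

LAR starts from the residual $r_0=y$. At step $k\ge1$, let $\lambda_k=|X'r_{k-1}|_\infty$, and stop if $\lambda_k=0$. Otherwise the active set is $A_k=\{j:|x_j'r_{k-1}|=\lambda_k\}$, with signs $z_j=\mathrm{sgn}(x_j'r_{k-1})$. Let $V_k$ be the span of the active columns, $P_k$ the orthogonal projection onto $V_k$, and $P_k^\perp=I-P_k$. The equiangular direction $u_k=P_kr_{k-1}/\lambda_k$ is the unique vector in $V_k$ with $x_j'u_k=z_j$ for all $j\in A_k$. The step is
$$r(\lambda)=r_{k-1}-(\lambda_k-\lambda)u_k,\qquad \lambda_{k+1}=\min\{\lambda\in[0,\lambda_k]:|X'r(\lambda)|_\infty\le\lambda\}.\tag{2}$$
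It ends with the residual $r_k=r(\lambda_{k+1})$ and the fit $\hat\mu_k=y-r_k$.

Active variables never leave, and their signs $z_j$ never change. For $\lambda_{k+1}\le\lambda\le\lambda_k$,
$$r(\lambda)=P_k^\perp y+\lambda u_k,\qquad |X'r(\lambda)|_\infty\le\lambda,\qquad x_j'r(\lambda)=z_j\lambda\quad(j\in A_k).\tag{3}$$
We extend (3) to $k=0$ by setting $\lambda_0=\infty$, $A_0=\emptyset$, $V_0=\{0\}$ and $u_0=\hat\mu_0=0$. Multiplying $X$ by a positive constant does not change the fits.

Given $\hat\sigma^2$, which is either $\sigma^2$ or an estimate of it, the $C_p$ rule selects
$$\hat k=\mathop{\rm arg\,min}_{0\le k\le q}C_p(k),\qquad C_p(k)=|y-\hat\mu_k|_2^2+2\hat\sigma^2k,\tag{4}$$
with ties resolved in favor of the smallest $k$.

The next lemma is a version of the local linearity established by Efron et al. (2004a). It does not require the columns to be in general position.

**Lemma 1.** *There is a finite union $\mathcal N$ of hyperplanes, depending only on $X$, such that for $y\notin\mathcal N$, LAR takes exactly $q$ steps and $\dim V_k=k$ for all $k\le q$. For each $k$, the complement of $\mathcal N$ is a finite disjoint union of Borel sets, on each of which $\hat\mu_k=Hy$ for a fixed idempotent matrix $H$ of rank $k$.*

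We assume $y\notin\mathcal N$ from now on.

### 2.2 A basic exponential inequality

We say that $X$ satisfies the positive cone condition of order $K$ if
$$\max_{j\le p}\big|(X_A'X_A)^{-1}X_A'x_j\big|_1\le1\quad\text{for every set $A$ of at most $K$ linearly independent columns.}\tag{5}$$
This condition is assumed only where it is mentioned, and it is discussed in Section 4.

Our analysis rests on one geometric fact: removing a fraction of the $k$-th fit from the response does not change the $k$-th residual.

**Lemma 2.** *Let $1\le k\le q$ and $0<\theta\le1$. Applied to the response $r_k+\theta\hat\mu_k$, LAR takes at least $k$ steps, and its $k$-th fit is $\theta\hat\mu_k$. If (5) holds with $K=k$, the same is true for all $\theta>0$.*

Define the loss $L_k=|\hat\mu_k-\mu|_2^2$.

**Theorem 1.** *For every $X$ and $\mu$, every $0\le k\le q$ and every $0\le a<1$,*
$$\mathrm E\exp\Big\{\frac{a\,\varepsilon'(\hat\mu_k-\mu)}{\sigma^2}-\frac{a^2L_k}{2\sigma^2}\Big\}\le(1-a)^{-k}.\tag{6}$$
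*If (5) holds with $K=k$, then (6) also holds for all $a<0$.*

**Remark 2.1.** For the least squares fit in a fixed $k$-dimensional subspace, (6) is an equality. Thus the selection of $k$ variables out of $p$ costs nothing in (6). Least squares on the best subset of size $k$ satisfies no such bound. When $X=I_n$ and $\mu=0$, its inner product with the noise is of order $\sigma^2k\log(en/k)$.

**Remark 2.2.** Lemma 2 reflects the convexity of the LAR selection events, which Tibshirani et al. (2016) used for conditional inference. We derive (6) from it by a Gaussian change of variables, in the manner of Ramer (1974). This requires an injective map rather than a continuous one, so jumps of $\hat\mu_k$ cause no difficulty.

## 3. Oracle inequalities

Up to a term that does not depend on $k$, the criterion (4) equals
$$\widehat L_k=C_p(k)-|\varepsilon|_2^2=L_k-2\varepsilon'(\hat\mu_k-\mu)+2\hat\sigma^2k.\tag{7}$$
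Overfitting occurs when $\widehat L_k$ falls far below $L_k$ at some step. The following theorem excludes this at all steps simultaneously. Define
$$R(a,t)=\{2t+4\log(3/a)\}/a.$$

**Theorem 2.** *Let $0<\eta\le1/2$ and $t>0$. Let $(a,\gamma)$ be either of the pairs*

(i) $a=\eta/(13\ell)$ *and* $\gamma=1-a/4$;

(ii) $a=\eta$ *and* $\gamma=1+2\eta$.

*For every $X$ and $\mu$ there is an event $\Omega$, not depending on $\hat\sigma$, such that $\mathrm P(\Omega)\ge1-e^{-t}$ and, in $\Omega\cap\{\hat\sigma^2\ge\gamma\sigma^2\}$,*
$$(1-\eta)L_k+a\sigma^2k/2\le\widehat L_k+\sigma^2R(a,t)\qquad\text{for all }0\le k\le q.\tag{8}$$

**Corollary 1.** *If $\hat\sigma^2\ge\gamma\sigma^2$ almost surely, then*
$$(1-\eta)\mathrm EL_{\hat k}+a\sigma^2\mathrm E\hat k/2\le\mathrm E\min_k\widehat L_k+\sigma^2R(a,1).\tag{9}$$
*In particular, let $\hat\sigma=\sigma$, let $a$ be as in (i), and let $\mathrm{df}_k=\mathrm E\,\varepsilon'\hat\mu_k/\sigma^2$ be the degrees of freedom of the $k$-th fit. Then*
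$$(1-\eta)\mathrm EL_{\hat k}\le\min_k\big\{\mathrm EL_k+2\sigma^2(k-\mathrm{df}_k)\big\}+\sigma^2R(a,1).\tag{10}$$

Case (i) covers the original rule. For fixed $\eta$, its remainder is of order $\sigma^2\log p\log\log p$. The term $2\sigma^2(k-\mathrm{df}_k)$ in (10) is the bias of $C_p$ at step $k$, and it is incurred only at the step used for comparison. Case (ii) covers the larger multipliers considered by Efron et al. (2004b). With any fixed multiplier greater than 2, the remainder is $O(\sigma^2)$, whatever the values of $n$ and $p$.

**Remark 3.1.** Case (i) tolerates a relative error of order $1/\ell$ in $\hat\sigma^2$. If $\mu$ lies in the column space of $X$ and $(n-q)/\ell^2\to\infty$, the residual mean square of the full model has this accuracy.

**Remark 3.2.** The variance can also be estimated along the path. In case (i), (8) with $\hat\sigma=\sigma$ gives $|r_k|_2^2\ge|\varepsilon|_2^2-2\sigma^2k-\sigma^2R(a,t)$ in $\Omega$. Suppose that $R(a,t)\le an/12$ and $|\varepsilon|_2^2\ge(1-a/12)n\sigma^2$. Then $|r_k|_2^2/n\ge\gamma\sigma^2$ for all $k\le an/24$. Hence (8) holds in this range for the scale-free criterion $|r_k|_2^2(1+2k/n)$ of Shibata (1981), even when $p>n$.

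**Example 3.1. (Soft thresholding)** Let $X=I_n$ and $\hat\sigma=\sigma$, which is the setting of Loubes and Massart (2004). The LAR path consists of the soft threshold estimators $\hat\mu(\lambda)=y-r(\lambda)$. For each fixed $\lambda$,
$$\min_k\widehat L_k\le|r(\lambda)|_2^2+2\sigma^2\#\{i:|y_i|>\lambda\}-|\varepsilon|_2^2.$$
By Stein's formula, the expectation of the right side is the risk of $\hat\mu(\lambda)$. Thus (9) gives, for every $\mu$,
$$(1-\eta)\mathrm EL_{\hat k}\le\inf_{\lambda\ge0}\mathrm E|\hat\mu(\lambda)-\mu|_2^2+\sigma^2R(a,1).$$
If $|\mu|_0\le s$, the risk at $\lambda=\sigma\sqrt{2\log(n/s)}$ is at most
$$s(\sigma^2+\lambda^2)+n\sigma^2e^{-\lambda^2/(2\sigma^2)}=2\sigma^2s\log(en/s).$$
The unmodified rule therefore attains the sharp minimax risk $(2+o(1))\sigma^2s\log(n/s)$ of Donoho et al. (1992) whenever $s/n\to0$ and $s/\log\log n\to\infty$. No switch to a fixed threshold is needed in this range.

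## 4. Efficiency under the positive cone condition

For a design of full column rank, (5) with $K=p$ is the non-strict form of the positive cone condition of Efron et al. (2004a). Their condition asks that $z_j\{(X_B'X_B)^{-1}z_B\}_j>0$ for all sets $B$, all signs $z_B$ and all $j\in B$. With $A=B\setminus\{j\}$, block inversion shows that this quantity is a positive multiple of $1-z_jx_j'X_A(X_A'X_A)^{-1}z_A$.

Condition (5) can also hold when $p>n$. It is satisfied if the columns have equal lengths and their absolute correlations are at most $1/(2K-1)$ (Tropp, 2004).

Under (5), Theorem 1 controls both tails, and $\widehat L_k$ estimates the loss with a small relative error.

**Theorem 3.** *Suppose that (5) holds for some $K\le q$. Let $0<\eta\le1/2$, $a=\eta/(13\ell)$ and $t>0$. There is an event $\Omega$ with $\mathrm P(\Omega)\ge1-e^{-t}$ such that, in $\Omega\cap\{|\hat\sigma^2/\sigma^2-1|\le a/4\}$,*
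$$|\widehat L_k-L_k|\le\eta L_k+2\sigma^2R(a,t)\qquad\text{for all }k\le K,$$
*and*
$$(1-\eta)L_{\hat k}\le(1+\eta)\min_{k\le K}L_k+3\sigma^2R(a,t).\tag{11}$$

The rule in (11) searches the whole path and does not use $K$. Now consider a sequence of problems with $K=q$, in which $\ell(\hat\sigma/\sigma-1)\to0$ and $\min_kL_k/\{\sigma^2\ell\log(e\ell)\}\to\infty$ in probability. Since $\eta$ and $t$ are arbitrary, (11) gives
$$L_{\hat k}\big/\min_kL_k\to1\quad\text{in probability.}$$
This is the efficiency that Loubes and Massart (2004) asked about. It holds for all designs satisfying the positive cone condition, including the orthogonal designs they considered.

## 5. Adaptive minimaxity and the SRC

Theorem 3 compares $\hat\mu_{\hat k}$ with other LAR fits. We now compare it with arbitrary sparse approximations of $\mu$, without assuming (5). The sparse Riesz condition, or SRC (Zhang and Huang, 2008), requires
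$$c_*|b|_2^2\le|Xb|_2^2/n\le c^*|b|_2^2\qquad\text{whenever }|b|_0\le d^*,\tag{12}$$
where $c_*>0$ and $d^*\le p$ is an integer. Let $\kappa=c^*/c_*$.

By Corollary 1, it suffices to find one early step with a small residual sum of squares. The next lemma provides it. Its proof counts active variables through the length of the equiangular vector, as in the dimension bounds for the Lasso of Zhang and Huang (2008) and Huang and Zhang (2012). Zhang (2011) proved a comparison of a similar kind for orthogonal matching pursuit.

**Lemma 3.** *Suppose that (12) holds. Let $k,s\ge1$ be integers with $k+s\le d^*$. For all $\beta$ with $|\beta|_0\le s$,*
$$|r_k|_2^2\le|y-X\beta|_2^2+\frac{16\kappa s}{k}\,|P_kr_k|_2^2.\tag{13}$$

**Theorem 4.** *Suppose that (12) holds. Let $\eta$, $a$ and $\gamma$ be as in either case of Theorem 2, and suppose that $\gamma\sigma^2\le\hat\sigma^2\le3\sigma^2$ almost surely. For every $\mu$ and every integer $1\le s\le\eta d^*/(25\kappa)$,*
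$$(1-\eta)\mathrm EL_{\hat k}+\frac{a\sigma^2}{2}\mathrm E\hat k\le(1+\eta)\min_{|\beta|_0\le s}|X\beta-\mu|_2^2+150\kappa\sigma^2s\Big\{\log\frac{ep}{s}+\frac1\eta\Big\}+\sigma^2R(a,1).\tag{14}$$

Suppose that $\mu=X\beta$ with $|\beta|_0\le s\le d^*/(50\kappa)$. Taking $\eta=1/2$, we find for the original rule that
$$\mathrm E|\hat\mu_{\hat k}-\mu|_2^2\le C\sigma^2\{\kappa s\log(ep/s)+\ell\log(e\ell)\},$$
where $C$ is a numerical constant. For bounded $\kappa$ and $s\ge\log\log p$, this is the minimax rate (Raskutti et al., 2011). The procedure uses none of $s$, $c_*$, $c^*$ and $d^*$. In case (ii) the term $\ell\log(e\ell)$ is absent, so the rate is minimax down to $s=1$.

## 6. Lower bounds

We first show that the remainder and the multiplier in Theorem 2 are essentially the best possible.

**Theorem 5.** *Let $X=I_n$ and $\mu=0$, so that $\min_kL_k=0$, and let $n\to\infty$.*

(i) *If $\hat\sigma=\sigma$, then $\liminf\mathrm P\{L_{\hat k}\ge\sigma^2(\log n)/300\}\ge1/100$.*

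(ii) *If $\hat\sigma^2=\gamma\sigma^2$ for a fixed $0\le\gamma<1$, then $\mathrm P\{L_{\hat k}\ge c_\gamma\sigma^2n\}\to1$ for some $c_\gamma>0$.*

Thus 2 is both an efficient multiplier and the smallest one that avoids inconsistency. For fixed nested least squares models, the efficient multiplier is twice the minimal one (Birgé and Massart, 2007).

The next two theorems show that the design conditions in Theorems 3 and 4 cannot simply be removed. In both, $\sigma=1$, the columns satisfy $|x_j|_2^2=n$, and $\mu$ is a combination of two columns.

**Theorem 6.** *There is a sequence of such problems with $p\le2n$ for which, with $\hat\sigma=\sigma$,*
$$\mathrm P\big\{L_{\hat k}\ge0.9n\ \text{ and }\ \min_kL_k\le0.4n\big\}\to1.$$

**Theorem 7.** *There is a sequence of such problems with $p\le n^2$ and $\mu=24x_1+x_2$ for which*
$$\mathrm P\Big\{\inf_{\lambda\ge0}|y-r(\lambda)-\mu|_2^2\ge n/5\Big\}\to1.$$

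In Theorem 7, no stopping rule makes LAR consistent. On the same problems, the Lasso with a standard penalty level has loss $O_P(\sqrt{n\log n})$ (Bühlmann and van de Geer, 2011, Chapter 6). The step that drops variables, which is the only difference between the two algorithms, can therefore be necessary for consistency.

## 7. Discussion

Mallows' $C_p$ needs no logarithmic correction for LAR, because the $k$-th fit satisfies the exponential inequality of a fixed $k$-dimensional model. This holds for every design. Conditions on the design are needed only to ensure that some step has a small value of the criterion. The positive cone condition ensures this relative to the best step on the path, and the SRC ensures it relative to the best sparse approximation.

Several questions remain. We do not know whether the factor $\log\log p$ between Theorems 2 and 5 is needed. The proof of (6) uses the Gaussian density, and we have no version for general sub-Gaussian errors. We have not analyzed the slope estimator of $\sigma^2$ suggested by Loubes and Massart (2004), although Theorem 5(ii) shows that underestimating the variance by a fixed fraction can destroy consistency. We made no attempt to optimize the numerical constants.

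## 8. Appendix

We use the bound $\mathrm P\{\chi^2_d>2d+3t\}\le e^{-t}$, which follows from Lemma 1 of Laurent and Massart (2000). Let $Q_k$ be the largest squared length of the projection of $\varepsilon$ onto the span of $\mu$ and $k$ columns of $X$. By the union bound,
$$\mathrm P\Big\{Q_k/\sigma^2>2(k+1)+3\log\binom pk+3t\Big\}\le e^{-t}.\tag{15}$$
Below, $N$ denotes a standard normal variable.

**Proof of Lemma 1.** The pair $(V_k,u_k)$ is determined by the active set and its signs, so only finitely many pairs $(V,u)$ can occur. Consider such a pair, with projection $P$ onto $V$. For each $x_j\notin V$ and $z=\pm1$, put $b=zP^\perp x_j\ne0$ and $d=1-zx_j'u$. Let $\mathcal N$ consist of the hyperplanes orthogonal to these vectors $b$, and the hyperplanes orthogonal to the nonzero differences $b/d-\tilde b/\tilde d$ formed from the same pair $(V,u)$ with $d\tilde d\ne0$.

Let $y\notin\mathcal N$, and suppose that $\dim V_k=k<q$. Then $X'P_k^\perp y\ne0$, so $\lambda_{k+1}>0$. A column in $V_k$ satisfies $|x_j'r(\lambda)|=\lambda|x_j'u_k|\le\lambda$ for all $\lambda\ge0$ on the line (2). By the minimality of $\lambda_{k+1}$, the set $A_{k+1}$ therefore contains some $j$ with $x_j\notin V_k$. This column is not active at $\lambda_k$, so $\lambda_{k+1}<\lambda_k$.

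For every such $j$, (3) with $z=z_j$ gives $b'y=\lambda_{k+1}d$. Hence $d\ne0$ and $\lambda_{k+1}=(b/d)'y$. Since $y\notin\mathcal N$, the vector $w=b/d$ is the same for all such $j$. It follows that $\dim V_{k+1}=k+1$. When $k=q$, all columns lie in $V_k$, so $\lambda_{q+1}=0$, and we put $w=0$.

Partition the complement of $\mathcal N$ according to the sequence of active sets and signs. On each part, (3) gives $\hat\mu_k=Hy$ with the fixed matrix $H=P_k-u_kw'$. The range of $H$ lies in $V_k$. Since $w\perp V_k$, $H$ is the identity on $V_k$. Thus $H$ is idempotent of rank $k$. $\square$

**Proof of Lemma 2.** For $0\le l\le k$, put
$$\tilde r_l=\theta r_l+(1-\theta)r_k,\qquad\tilde\lambda_{l+1}=\theta\lambda_{l+1}+(1-\theta)\lambda_{k+1}.$$
Then $\tilde r_0$ is the new response. We claim that for $1\le l\le k$,
$$x_j'\tilde r_{l-1}=z_j\tilde\lambda_l\quad(j\in A_l),\qquad|x_j'\tilde r_{l-1}|<\tilde\lambda_l\quad(j\notin A_l).\tag{16}$$
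The equality holds because $x_j'r_{l-1}=z_j\lambda_l$ and $x_j'r_k=z_j\lambda_{k+1}$ for $j\in A_l$. For $0<\theta\le1$, the inequality follows from $|x_j'r_{l-1}|<\lambda_l$ and $|x_j'r_k|\le\lambda_{k+1}$.

For $\theta>1$, write
$$\tilde r_{l-1}=r_{l-1}+(\theta-1)\sum_{i=l}^k(\lambda_i-\lambda_{i+1})u_i.$$
Each $u_i$ equals $X_A(X_A'X_A)^{-1}z_A$, where $A\subseteq A_i$ indexes a basis of $V_i$. Thus (5) gives $|X'u_i|_\infty\le1$. For $j\notin A_l$ we obtain $|x_j'\tilde r_{l-1}|<\lambda_l+(\theta-1)(\lambda_l-\lambda_{k+1})=\tilde\lambda_l$. This proves (16).

Suppose inductively that LAR on the new response has reached $\tilde r_{l-1}$, where $l\le k$. By (16), its $l$-th step starts at the level $\tilde\lambda_l>0$, with active set $A_l$ and direction $u_l$. At the level $\tilde\lambda_{l+1}$, the line (2) passes through
$$\tilde r_{l-1}-\theta(\lambda_l-\lambda_{l+1})u_l=\tilde r_l.$$
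This point satisfies the constraint in (2), by (16) if $l<k$ and because $\tilde r_k=r_k$ if $l=k$.

If $\tilde\lambda_{l+1}=0$, the step ends there. Otherwise take $j\in A_{l+1}\setminus A_l$. Along the new line, the affine function $\lambda-z_jx_j'r(\lambda)$ is positive at $\tilde\lambda_l$ and zero at $\tilde\lambda_{l+1}$, so it is negative below $\tilde\lambda_{l+1}$. Again the step ends at $\tilde r_l$. After $k$ steps the residual is $r_k$, and the fit is $\theta\hat\mu_k$. $\square$

**Proof of Theorem 1.** For $k=0$, (6) is an equality by the Gaussian moment generating function. Let $k\ge1$, and define $T(y)=y-a\hat\mu_k(y)$ for $y\notin\mathcal N$. Lemma 2 with $\theta=1-a$ gives
$$y=T(y)+\frac a{1-a}\,\hat\mu_k(T(y)),$$
so $T$ is injective. On each of the sets in Lemma 1, $T$ is the linear map $I-aH$, whose determinant is $(1-a)^k$. The images of these sets are disjoint. Let $\varphi$ be the $N(0,\sigma^2I_n)$ density. Changing variables on each set and summing, we get
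$$(1-a)^k\int\varphi\big(T(y)-(1-a)\mu\big)\,dy\le\int\varphi\big(v-(1-a)\mu\big)\,dv=1.$$
Since $T(y)-(1-a)\mu=\varepsilon-a(\hat\mu_k-\mu)$, the integral on the left equals
$$\mathrm E\big[\varphi(\varepsilon-a(\hat\mu_k-\mu))/\varphi(\varepsilon)\big].$$
This is the expectation in (6). $\square$

**Proof of Theorem 2.** By rescaling, take $\sigma=1$. Write $R=R(a,t)$ and
$$Z_k=\varepsilon'(\hat\mu_k-\mu),\qquad D_k=L_k-2Z_k+2k,\qquad t_k=t+a^2k/2+\log(9/a^2).$$
Then $t_k\ge1$ and $2t_k/a=ak+R$. Since $\sum_{k\ge0}e^{-a^2k/2}\le3/a^2$, we also have $\sum_{k\ge0}e^{-t_k}\le e^{-t}/3$.

By (6) and Markov's inequality, with probability at least $1-e^{-t_k}$,
$$aZ_k-a^2L_k/2\le-k\log(1-a)+t_k.$$
Since $-\log(1-a)\le a+a^2$ for $0\le a\le1/2$, this implies
$$D_k\ge(1-a)L_k-2ak-2t_k/a.\tag{17}$$

By (15), $Q_k\le3k\ell+6t_k$ with probability at least $1-e^{-t_k}$. The vector $\hat\mu_k-\mu$ lies in the span of $\mu$ and $k$ columns, so
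$$2Z_k\le2\sqrt{L_kQ_k}\le3\ell L_k+Q_k/(3\ell).$$
With the same probability, therefore,
$$D_k\ge(1-3\ell)L_k+k-2t_k/a.\tag{18}$$
Let $\Omega$ be the event that (17) and (18) hold for all $k$. Then $\mathrm P(\Omega)\ge1-2e^{-t}/3$.

In case (i), average (17) and (18) with weights $1-4a$ and $4a$. Since $a+12a\ell\le\eta$,
$$D_k\ge(1-\eta)L_k+2ak-2t_k/a=(1-\eta)L_k+ak-R.$$
If $\hat\sigma^2\ge1-a/4$, then $\widehat L_k\ge D_k-ak/2$, and (8) follows.

In case (ii), $\hat\sigma^2\ge1+2a$ gives $\widehat L_k\ge D_k+4ak$. By (17), $\widehat L_k\ge(1-\eta)L_k+ak-R$, which implies (8). $\square$

**Proof of Corollary 1.** Let $M=(1-\eta)L_{\hat k}+a\sigma^2\hat k/2-\min_k\widehat L_k$. By (8) at $k=\hat k$, we have $\mathrm P\{M>\sigma^2R(a,t)\}\le e^{-t}$ for all $t>0$. Since $R(a,t)$ is affine and increasing in $t$, integration gives $\mathrm EM\le\sigma^2R(a,1)$. This is (9). For $\hat\sigma=\sigma$, (7) gives $\mathrm E\widehat L_k=\mathrm EL_k+2\sigma^2(k-\mathrm{df}_k)$, and (10) follows. $\square$

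**Proof of Theorem 3.** We keep the notation of the proof of Theorem 2. For $k\le K$, apply (6) with $-a$ in place of $a$, and use $\log(1+a)\ge a-a^2/2$. With probability at least $1-e^{-t_k}$,
$$D_k\le(1+a)L_k+ak+2t_k/a=(1+a)L_k+2ak+R.\tag{19}$$
Add these inequalities to the definition of $\Omega$. Its probability is still at least $1-e^{-t}$.

Comparing (18) with (19) gives $(1-3a)k\le(3\ell+a)L_k+2R$. Since $a\le1/26$, it follows that $k\le4\ell L_k+3R$. If $\hat\sigma^2\le1+a/4$, then for $k\le K$,
$$\widehat L_k\le(1+a)L_k+\tfrac52ak+R\le(1+11a\ell)L_k+2R\le(1+\eta)L_k+2R.$$
Together with (8), this proves the first assertion. Combining it with (8) at $\hat k$ and with $\widehat L_{\hat k}\le\widehat L_k$ proves (11). $\square$

**Proof of Lemma 3.** By (12), any $d^*$ columns are linearly independent. Since $k<d^*\le q$, we have $|A_l|=l$ for $l\le k$, and $\lambda_{k+1}>0$. Put $T=1/\lambda_{k+1}$, and define $v(0)=0$ and $v(t)=t\,r(1/t)$ for $0<t\le T$. By (3), $v$ is continuous, $|X'v(t)|_\infty\le1$, and
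$$v(t)=tP_l^\perp y+u_l\qquad\text{for }1/\lambda_l\le t\le1/\lambda_{l+1},\quad0\le l\le k.$$
On this interval the derivative $\dot v=P_l^\perp y$ is orthogonal to $u_l$. Hence $(d/dt)|v|_2^2=2t|\dot v|_2^2$, and
$$T^2|r_k|_2^2=\int_0^T2t\,|\dot v(t)|_2^2\,dt.\tag{20}$$

Let $\tau_j=1/\lambda_l$ if $j$ enters at a step $l\le k$, and let $\tau_j=T$ otherwise. On the $l$-th interval,
$$|y-X\beta|_2^2\ge|P_l^\perp(y-X\beta)|_2^2=|\dot v|_2^2-2\dot v'X\beta+|P_l^\perp X\beta|_2^2.$$
Here $P_l^\perp X\beta=X(\beta-b)$ for some $b$ supported on $A_l$. By (12), the last term is at least $nc_*\sum_{j\notin A_l}\beta_j^2$. Also, $x_j'\dot v=0$ for $j\in A_l$. Thus, apart from finitely many $t$,
$$|\dot v(t)|_2^2\le|y-X\beta|_2^2+\sum_{j:\,\tau_j>t}\big\{2\beta_jx_j'\dot v(t)-nc_*\beta_j^2\big\}.$$
Integration by parts gives
$$\Big|\int_0^{\tau_j}2t\,x_j'\dot v(t)\,dt\Big|=2\Big|\int_0^{\tau_j}x_j'\{v(\tau_j)-v(t)\}\,dt\Big|\le4\tau_j.$$
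Substituting the last two displays in (20), we obtain
$$T^2\big(|r_k|_2^2-|y-X\beta|_2^2\big)\le\sum_{j:\,\beta_j\ne0}\big(8|\beta_j|\tau_j-nc_*\beta_j^2\tau_j^2\big)\le\frac{16s}{nc_*}.$$
Finally, $k=|X_{A_k}'u_k|_2^2\le nc^*|u_k|_2^2=nc^*T^2|P_kr_k|_2^2$. Eliminating $T$ gives (13). $\square$

**Proof of Theorem 4.** Let $k=\lceil16\kappa s(1+\eta)/\eta\rceil$. Then $k\ge48s$ and $k+s\le25\kappa s/\eta\le d^*$. Fix $\beta$ with $|\beta|_0\le s$. In (13) we have $16\kappa s/k\le\eta/(1+\eta)$ and $|P_kr_k|_2^2=|r_k|_2^2-|P_k^\perp y|_2^2$. Rearranging,
$$|r_k|_2^2\le(1+\eta)|y-X\beta|_2^2-\eta|P_k^\perp y|_2^2.$$
Projecting $y$ onto the orthogonal complement of the span of $V_k$ and $\mu$ shows that $|P_k^\perp y|_2^2\ge|\varepsilon|_2^2-Q_k$. Hence
$$\widehat L_k\le(1+\eta)\big(|y-X\beta|_2^2-|\varepsilon|_2^2\big)+\eta Q_k+6\sigma^2k.$$
The first term has expectation $(1+\eta)|X\beta-\mu|_2^2$. Integrating (15) gives
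$$\mathrm EQ_k\le\sigma^2\{2k+5+3k\log(ep/k)\}\le6\sigma^2k\log(ep/s).$$
Since $k\le25\kappa s/\eta$, (14) follows from (9). $\square$

**Proof of Theorem 5.** Take $\sigma=1$ and write $\hat\sigma^2=\gamma$, with $\gamma=1$ in part (i). The knots $\lambda_1>\dots>\lambda_n$ are the ordered values of $|y_i|$, and $\hat\mu_k$ is soft thresholding at $\lambda_{k+1}$. Since $\mu=0$, $L_k$ is increasing in $k$.

Let $G(\lambda)=\mathrm P\{|N|>\lambda\}$. Its hazard rate $h$ is increasing and satisfies $\lambda\le h(\lambda)\le\lambda+1/\lambda$. By Rényi's representation of exponential order statistics, the variables
$$\xi_i=i\int_{\lambda_{i+1}}^{\lambda_i}h(\lambda)\,d\lambda$$
are independent standard exponential. Since $|r_{i-1}|_2^2-|r_i|_2^2=i(\lambda_i^2-\lambda_{i+1}^2)$, the bounds on $h$ give, for $k<n$ and $S_k=\sum_{i\le k}\xi_i$,
$$2\gamma k-2S_k\le\widehat L_k\le2\gamma k-2(1-\lambda_{k+1}^{-2})S_k.\tag{21}$$

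(i) Let $k_0=\lceil(\log n)^2/100\rceil$ and $k_1=100k_0$. Both $\lambda_1^2$ and $\lambda_{k_1+1}^2$ are $(2+o_P(1))\log n$. Thus (21) gives
$$\widehat L_{k_1}\le2(k_1-S_{k_1})+(1+o_P(1))\sqrt{k_1}.$$
By the central limit theorem, $\liminf\mathrm P\{\widehat L_{k_1}<-2\sqrt{k_1}\}\ge\mathrm P\{N>2\}>0.02$. By (21) and Kolmogorov's inequality,
$$\mathrm P\Big\{\min_{k\le k_0}\widehat L_k\le-2\sqrt{k_1}\Big\}\le k_0/k_1=0.01.$$
Hence $\liminf\mathrm P\{\hat k>k_0\}\ge0.01$. Moreover,
$$|\hat\mu_{k_0}|_1=\sum_{i\le k_0}i(\lambda_i-\lambda_{i+1})\ge S_{k_0}/h(\lambda_1).$$
Therefore $L_{k_0}\ge|\hat\mu_{k_0}|_1^2/k_0\ge(1-o_P(1))(\log n)/200$, which proves (i).

(ii) Choose $\bar\lambda>0$ with $\bar\lambda^{-2}<(1-\gamma)/2$. Let $k_1=\lceil nG(\bar\lambda)\rceil$ and $k_0=\lfloor(1-\gamma)k_1/3\rfloor$. Then $\lambda_{k_1+1}\to\bar\lambda$ in probability. By (21) and the law of large numbers, with probability tending to one,
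$$\widehat L_{k_1}<-(1-\gamma)k_1<-2S_{k_0}\le\min_{k\le k_0}\widehat L_k.$$
In this event $\hat k>k_0$. Since $k_0/n$ has a positive limit, $\lambda_{k_0+1}$ has a finite limit in probability, and $L_{k_0}/n$ has a positive one. $\square$

**Proof of Theorem 6.** Let $n=m+3$, and let $f_0,f_1,f_2,e_1,\dots,e_m$ be an orthonormal basis. For a large number $g$, the design consists of

- the $2m$ decoy columns $g(f_0+f_1)\pm e_i$;
- the two signal columns $f_1\pm\sqrt2gf_2$.

All have squared length $1+2g^2$, so a common rescaling standardizes them. Fix $c_0>0$ with $\mathrm E(|N|-c_0)_+^2>0.9$. Let $B=m\mathrm E(|N|-c_0)_+$ and $\mu=2gBf_1$, which is $gB$ times the sum of the signal columns.

Write $\varepsilon_i=e_i'\varepsilon$ and $\delta_j=f_j'\varepsilon$. The problem is invariant under sign changes of $e_i$ and $f_2$, so we may assume $\varepsilon_i>0$ and $\delta_2>0$. Let $c_1$ solve $\sum_i(\varepsilon_i-c_1)_+=B$. Put $J=\{i:\varepsilon_i>c_1\}$ and $k=|J|$, and let $\bar\varepsilon$ be the average of $\varepsilon_i$ over $J$. Almost surely no $\varepsilon_i$ equals $c_1$.

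By the law of large numbers, $c_1\to c_0$ and $\bar\varepsilon\to\mathrm E(|N|\mid|N|>c_0)>c_0$ in probability. With probability tending to one, we have $c_1>0$ and
$$\begin{gathered}k(\bar\varepsilon^2-c_1^2)>2,\qquad\sum_{i\in J}(\varepsilon_i-c_1)^2>0.9n,\\ \sum_{i\in J}(\varepsilon_i-\bar\varepsilon)^2+(\delta_0+\bar\varepsilon)^2+(\delta_1-\bar\varepsilon)^2+\delta_2^2<0.4n.\end{gathered}\tag{22}$$
The last inequality uses $\mathrm{Var}|N|=1-2/\pi<0.4$. It suffices to prove the conclusion for each such $\varepsilon$ and all large $g$, because we can then choose a deterministic $g=g_n$ large enough. In the rest of the proof, $n$ and $\varepsilon$ are fixed and $g\to\infty$.

Let $\rho_j=f_j'r(\lambda)$. Suppose that the active decoys are $g(f_0+f_1)+e_i$ for $i\in I$, all with positive sign. Then $e_i'r(\lambda)$ has a common value $c$ on $I$, and the coefficients of these decoys are $\varepsilon_i-c$. Let $S=\sum_{i\in I}(\varepsilon_i-c)$, and let $b$ be the sum of the coefficients of the signal columns. Then
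$$\rho_0=\delta_0-gS,\qquad\rho_1=2gB+\delta_1-gS-b,\qquad\lambda=c+g(\rho_0+\rho_1).\tag{23}$$
No other decoy enters as long as $0<c<\lambda$ and $\varepsilon_i<c$ for all $i\notin I$. We follow the path through four stages.

*Steps 1 to $k$.* While $b=0$, (23) gives $\lambda=2g^2(B-S)+O(g)$. The larger absolute inner product of the residual with a signal column is $\rho_1+\sqrt2g\delta_2$, which is of exact order $g$. Thus decoys enter first, in decreasing order of $\varepsilon_i$, while $c$ decreases. The column $f_1+\sqrt2gf_2$ enters when $\lambda$ is of order $g$. At that point $S=B+O(1/g)$, so $c=c_1+O(1/g)$ and $I=J$.

*Step $k+1$.* Now $\rho_2=\delta_2-\sqrt2gb$ and $\lambda=\rho_1+\sqrt2g\rho_2$. Together with (23),
$$d\lambda=(1+2g^2k)\,dc-g\,db=gk\,dc-(1+2g^2)\,db.$$
Hence $dc/db\to-1/k$ and $d\lambda/db<0$. The second signal column enters when $\rho_2=0$, which happens at $b=O(1/g)$. Up to that point $c=c_1+O(1/g)$ and $\lambda\ge\rho_1=gB+O(1)$, so no decoy enters. We have now shown that $|r_l|_2\to\infty$ for all $l\le k+1$. Since $C_p(n)=2n$, the rule selects none of these steps.

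*Step $k+2$.* Here $\rho_2=0$ and $\rho_1=\lambda$, so (23) gives
$$(g-1)\lambda=g^2k(\bar\varepsilon-c)-g\delta_0-c.$$
Thus $c$ increases as $\lambda$ decreases, and the step ends when $c=\lambda$. At that point $\rho_1=-\rho_0=c$ and $k(\bar\varepsilon-c)=(c+\delta_0)/g$, so $c\to\bar\varepsilon$. Therefore $L_{k+2}=|\varepsilon-r_{k+2}|_2^2$ converges to the left side of the last inequality in (22). Hence $L_{k+2}<0.4n$ for large $g$.

*Later steps.* The decoys $g(f_0+f_1)-e_i$, $i\in J$, now enter with negative sign. From then on, $\rho_0+\rho_1=0$ and $e_i'r(\lambda)=\lambda$ for $i\in J$. Step $k+3$ ends at the largest $\varepsilon_i$ with $i\notin J$, or at zero if there is none. In either case it ends below $c_1$. By (22), $|r_{k+2}|_2^2-|r_{k+3}|_2^2>2$ for large $g$, so $C_p(k+3)<C_p(k+2)$. It follows that $\hat k\ge k+3$, and
$$L_{\hat k}\ge\sum_{i\in J}(\varepsilon_i-c_1)^2>0.9n.\qquad\square$$

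**Proof of Theorem 7.** Let $f_1$ and $f_2$ be the first two coordinate vectors. From the other coordinates, form $m=\lfloor(n-2)/d\rfloor$ disjoint blocks of size $d=\lceil\log n\rceil$. Let $\mathcal W$ be the set of vectors supported on a single block and having entries $\pm d^{-1/2}$ there. Writing $v_b$ for the part of $v$ in block $b$, put
$$M(v)=\max_{w\in\mathcal W}w'v=\max_b|v_b|_1/\sqrt d.$$
Define $\omega\in(0,\pi/2)$ by $\tan(\omega/2)=\sqrt{d/n}/8$. The columns of $X/\sqrt n$ are the unit vectors
$$f_1,\qquad f_2,\qquad f_1\cos\omega+w\sin\omega\quad(w\in\mathcal W).$$
Thus $p=2+m2^d\le n^2$ for large $n$, and $\mu=\sqrt n(24f_1+f_2)$. We run LAR with these unit columns, which gives the same fits.

By the chi-square bound and the law of large numbers, with probability tending to one,
$$f_1'y\ge23\sqrt n,\qquad|f_2'y|\le2\sqrt n,\qquad M(\varepsilon)\le\max_b|\varepsilon_b|_2\le\sqrt{8d},\qquad\sum_b|\varepsilon_b|_1\ge3md/4.$$
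In this event $M(\varepsilon)<f_1'y\tan(\omega/2)$, because $\sqrt8<23/8$. Equivalently, $f_1'y\cos\omega+M(\varepsilon)\sin\omega<f_1'y$. Hence $f_1$ enters first, and $f_1'r(\lambda)=\lambda$ for all $\lambda\le\lambda_1$. The constraint in (3) then gives
$$M(r(\lambda))\le\lambda\tan(\omega/2)\qquad(\lambda\le\lambda_1).$$

If $\lambda>2\sqrt n$, then $f_2$, which is orthogonal to all other columns, has not entered. The loss is then at least $(f_2'\mu)^2=n$.

If $\lambda\le2\sqrt n$, then $|r(\lambda)_b|_1\le d/4$ for every block, so $\sum_b|\varepsilon_b-r(\lambda)_b|_1\ge md/2$. By the Cauchy–Schwarz inequality, the loss $|\varepsilon-r(\lambda)|_2^2$ is at least $md/4$, which exceeds $n/5$ for large $n$. $\square$
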